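# The Effective Number of Parameters of an Unfaithful Neural Network—Quadratic Growth, Pinning, and Decline with the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

Abstract—**The Network Information Criterion (NIC) measures the complexity of an unfaithful model by a trace, which is derived for a model of fixed size. We determine what happens when the number $k$ of hidden units grows with the number $t$ of examples, for rectified linear networks that learn a smooth convex function of one input. The trace is asymptotic to $k^2$, whatever the target, although the network has only $2k+2$ parameters. It gives the generalization gap correctly until $k$ reaches the order $t^{1/8}$. The hidden units are then pinned by the noise, the gap follows a $t^{-2/3}$ law, and the effective number of parameters decreases as units are added. A single universal function describes both phases. At the same transition the approximation error changes from bias into variance. Used with its exact penalty, the NIC selects a network whose excess error is of order $t^{-2/3}$, whereas $t^{-4/5}$ is attainable.**

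## I. Introduction

A system observed in practice is seldom exactly a finite neural network. Every candidate model is then unfaithful, and the best number of hidden units increases with the number of examples. To choose this number, we need to know how far the training error falls below the generalization error.

Murata, Yoshizawa and Amari [1], extending Akaike [2] and Takeuchi [3], showed that for a fixed model this gap is asymptotically $\mathrm{tr}(GQ^{-1})/t$. Here $G$ is the covariance of the loss gradient and $Q$ is the Hessian of the expected loss. They proposed adding this quantity to the training error and minimizing the sum over a hierarchy of networks. Later work has concentrated on realizable systems, where redundant units make $Q$ singular [4]–[6].

The unfaithful case, for which the criterion was designed, raises different questions. How large is the trace for a network with many units? Up to what width does it describe the gap? What takes its place afterwards? The present paper answers these questions for one-input rectified linear networks in which all weights and thresholds are learned. The results are summarized below, where $m^*$ is the gap in units of the noise variance divided by $t$, and $A$ is an explicit constant.

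| Number of hidden units | $m^*$ | Squared bias | Variance |
|---|---|---|---|
| $\log t\ll k\ll t^{1/8}$ | $\sim k^2$ | $\sim Ak^{-4}$ | $O(k^4/t)$ |
| $t^{1/8}\ll k\le t^{1/5}/\log t$ | $\sim \mathrm{const}\cdot(t/k^2)^{1/3}$ | $o(k^{-4})$ | $\sim Ak^{-4}$ |
| $k\ge t^{1/5}$ | $O(t^{1/5})$ | $O(t^{-4/5})$ | $O(t^{-4/5})$ |

The last row is standard. The first two rows and the transition between them are, to our knowledge, new. No singularity is involved: the optimal machine is unique and $Q$ is positive definite. The cause is a collective motion of the hidden units, which changes the output considerably while hardly changing the expected loss.

Section II defines the model. Section III shows that a wide network behaves like an elastic string in a random periodic potential. Section IV derives the trace, the true gap, the bias and variance, and the consequence for model selection. Section V compares the results with earlier work and states their limits. Proofs are collected in the Appendix.

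## II. Network Model and Effective Number of Parameters

Let us consider a system that receives $x\in[0,1]$ with density $q$ and emits
$$y=f(x)+\sigma\xi,$$
where $\sigma>0$ and $\xi$ is standard normal and independent of $x$. We assume that $f$ and $q$ are $C^\infty$ on $[0,1]$, with $f''>0$ and $q>0$. Functions of $x$ carry the norm of $L^2(q)$.

*Definition 1:* The model $M_k$ consists of the networks with $k$ hidden units and a direct connection,
$$g(x)=a_0+a_1x+\sum_{j=1}^k c_j(x-\tau_j)_+,\qquad |a_0|+|a_1|+\sum_j|c_j|\le B, \tag{1}$$
with knots $\tau_j\in[0,1]$. The bound $B$ is any fixed number larger than $B_f=|f(0)|+|f'(0)|+f'(1)-f'(0)$.

Thus $M_1\subset M_2\subset\cdots$ is a hierarchy of unfaithful models. None of the asymptotic equivalences below depends on $B$.

For $t$ independent examples, put
$$D(g)=\tfrac12E(y-g(x))^2,\qquad D^*(g)=\frac1{2t}\sum_{i=1}^t(y_i-g(x_i))^2 .$$
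Let $g_k$ minimize $D$ in $M_k$, and let $\hat g_k$ be any measurable minimizer of $D^*$ in $M_k$. For $g\in M_k$ we write
$$K(g)=\|g-f\|^2-\|g_k-f\|^2=2\{D(g)-D(g_k)\}.$$

*Definition 2:* The effective number of parameters and its NIC value are
$$m^*(k,t)=\frac t{\sigma^2}E[D(\hat g_k)-D^*(\hat g_k)],\qquad m_{\rm NIC}(k)=\frac{\mathrm{tr}(GQ^{-1})}{\sigma^2},$$
where $G$ is the covariance of $\nabla\frac12(y-g(x))^2$ and $Q=\nabla\nabla D$. Derivatives are taken at $g_k$ with respect to the $2k+2$ parameters in (1).

The formula of [1] says that $m^*(k,t)$ approaches $m_{\rm NIC}(k)$ when $k$ is fixed and $t\to\infty$. We shall let both grow. Throughout, $n=k+1$ and
$$A=\frac1{720}\Big(\int_0^1(qf''^2)^{1/5}dx\Big)^5,\qquad \alpha=\frac{\sqrt{60A}}{n^2},\qquad \beta=\frac{10A}{n^6},$$
$$\varepsilon=\frac{\sigma\alpha}{\beta\sqrt t}=\Big(\frac{3\sigma^2n^8}{5At}\Big)^{1/2}. \tag{2}$$
Note that $\alpha^2/\beta=6n^2$ and $\beta\varepsilon^2=6\sigma^2n^2/t$. Constants $c,C$ may depend on $f,q,\sigma,B$, and $C_\delta$ may also depend on $\delta$. The sign $\sim$ means that the ratio tends to one.

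## III. Asymptotic Geometry of the Model

The residual $f-g_k$ is a wave with one parabolic arc between consecutive knots. Sliding many neighboring knots together changes the phase of this wave but hardly changes its size. We now make this precise.

Let $b$ be the continuous function of period one given by
$$b(s)=\sqrt3\,(s^2-s+\tfrac16),\qquad 0\le s\le1 .$$
Over one period, $\int b=0$, $\int b^2=1/60$ and $\int b'^2=1$. A *path* is a function $u\in H^1[0,1]$. We write $\|u'\|^2=\int u'^2$, and $H^1_0$ denotes the paths vanishing at both ends. The wave with phase $u$ is
$$\phi_u(\omega,s)=b(s-u(\omega)),\qquad \phi_u\in\mathcal H=L^2([0,1]\times\mathbf R/\mathbf Z).$$

*Lemma 1:* For large $k$, the machine $g_k$ is unique. It has $k$ distinct interior knots, has all $c_j>0$, and satisfies the bound in (1) strictly. Moreover $\|g_k-f\|^2\sim Ak^{-4}$. There is a linear isometry $J:L^2(q)\to\mathcal H$ such that
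$$\|J(f-g_k)-\alpha\phi_0\|\le Cn^{-3}. \tag{3}$$
The remainder $r(g,u)=J(g_k-g)-\alpha(\phi_u-\phi_0)$ has the following properties for each $\delta\in(0,1)$.

(i) If $n\ge C_\delta$, every $g\in M_k$ has a path $u$ with $u(0)=0$, $u(1)\in\mathbf Z$ and
$$\beta\|u'\|^2\le(1+\delta)K(g),\qquad \|r(g,u)\|^2\le C_\delta K(g).$$
Here $u(1)=0$ unless $K(g)\ge\beta n/C_\delta$.

(ii) There is $\kappa>0$ with the following property. Let $n\ge1/\kappa$, and let $u\in C^2\cap H_0^1$ satisfy $\sup|u'|\le\rho\le\kappa n$ and $\sup|u''|\le\kappa n\rho$. Then some $g\in M_k$ satisfies
$$K(g)\le\beta(\|u'\|^2+\delta\rho^2),\qquad \|r(g,u)\|^2\le C\beta\rho^2 .$$

The statements about $g_k$ itself are known in approximation theory [7], [8]. A full proof is given in Appendix A. Since $\|\phi_u-\phi_0\|\le\|u\|_{L^2}\le\|u'\|$ when $u(0)=0$, part (i) implies
$$\|g-g_k\|^2\le Cn^2K(g). \tag{4}$$

Lemma 1 turns the expected loss into an elastic energy. The noise will contribute a random potential. Let $W$ be white noise on $\mathcal H$, and define
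$$\Gamma(\varepsilon)=E\sup_{u\in H_0^1}\Big\{\varepsilon W(\phi_u)-\tfrac12\|u'\|^2\Big\}. \tag{5}$$
This function does not depend on the system. For $T\ge0$, let $\Gamma_T$ be the same expression taken over paths with $u(0)=0$ and $u(1)\in\mathbf Z$, with $T$ subtracted when $u(1)\ne0$.

*Lemma 2:* (i) The function $\Gamma$ is positive, convex and continuously differentiable on $(0,\infty)$. There is an absolute constant $\gamma\in(0,\infty)$ such that
$$\Gamma(\varepsilon)\sim\varepsilon^2/12\quad(\varepsilon\to0),\qquad \Gamma(\varepsilon)\sim\gamma\varepsilon^{4/3}\quad(\varepsilon\to\infty).$$

(ii) $0\le\Gamma_T(\varepsilon)-\Gamma(\varepsilon)\le C\min(\varepsilon^3T^{-3/2},\varepsilon^{6/5})$.

(iii) If $V\in\mathcal H$, $\|V\|\le1$, $0<\vartheta\le1$ and $\varepsilon\ge\vartheta^{-2}$, then
$$E\sup_{u\in H^1}\Big\{\varepsilon W(\phi_u)+\vartheta\varepsilon^{4/3}\langle V,\phi_u\rangle-\tfrac12\|u'\|^2\Big\}\le(\gamma+C\vartheta^{4/3})\varepsilon^{4/3}.$$

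See Appendix B for the proof. Part (iii) expresses that, under strong noise, no phase fixed in advance is preferred.

We also need a coarse bound of a standard kind (cf. [9]), proved in Appendix F.

*Lemma 3:* For each $\delta>0$ there is a random variable $\Upsilon_\delta\ge0$ with $E\Upsilon_\delta\le C_\delta t^{-4/5}$ such that, for all $k$ and all $g\in M_k$,
$$\big|D^*(g)-D^*(f)-\tfrac12\|g-f\|^2\big|\le\delta\|g-f\|^2+\Upsilon_\delta .$$

It follows that $E\|\hat g_k-f\|^2$ and $m^*/t$ are both $O(k^{-4}+t^{-4/5})$. This gives the last row of the table.

## IV. Generalization Gap and the Information Criterion

We first evaluate the NIC penalty.

*Theorem 1:* As $k\to\infty$, the $i$th largest eigenvalue of $GQ^{-1}/\sigma^2$ is asymptotic to $6k^2/(\pi i)^2$ for each fixed $i$, and
$$m_{\rm NIC}(k)\sim k^2 .$$

The proof is in Appendix C. The approximation error tends to zero, so one might expect the trace to approach the parameter count, as it does for a faithful model. Instead their ratio diverges.

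The next theorem is the main result. It concerns sequences $k=k(t)$ such that
$$k/\log t\to\infty,\qquad k\le t^{1/5}/\log t. \tag{6}$$

*Theorem 2:* Under (6), with $\varepsilon$ given by (2),
$$m^*(k,t)\sim k^2\,\frac{6\,\Gamma'(\varepsilon)}{\varepsilon}. \tag{7}$$
In particular, there are two phases.

(a) If $k/t^{1/8}\to0$, then $m^*\sim m_{\rm NIC}$, and
$$ED(\hat g_k)-D(g_k)\sim D(g_k)-ED^*(\hat g_k)\sim\frac{\sigma^2k^2}{2t}.$$

(b) If $k/t^{1/8}\to\infty$, then
$$m^*\sim8\gamma\Big(\frac{5At}{3\sigma^2k^2}\Big)^{1/3}=o(m_{\rm NIC}).$$
With $\Delta=2\gamma(5A\sigma^4/3)^{1/3}(kt)^{-2/3}$, we have
$$ED(\hat g_k)-D(g_k)\sim\Delta,\qquad D(g_k)-ED^*(\hat g_k)\sim3\Delta .$$

The proof is in Appendix D. The effective number rises to the order $t^{1/4}$ at $k\asymp t^{1/8}$ and then falls. In the second phase, the familiar symmetry between the training and generalization errors is replaced by the ratio three to one.

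The transition also changes the nature of the error. Let $\bar g_k=E\hat g_k$ be the average machine over training sets.

*Theorem 3:* Under (6), $E\|\hat g_k-f\|^2\sim Ak^{-4}$. In phase (a),
$$\|\bar g_k-f\|^2\sim Ak^{-4},\qquad E\|\hat g_k-\bar g_k\|^2=O(k^4/t).$$
In phase (b),
$$\|\bar g_k-f\|^2=o(k^{-4}),\qquad E\|\hat g_k-\bar g_k\|^2\sim Ak^{-4}.$$

The proof is in Appendix E. In phase (b) the network is too small, yet almost all of its error is variance, and adding units reduces that variance.

Finally, we apply the criterion to the whole hierarchy. Fix $k_0$ so that $Q$ is invertible for $k\ge k_0$.

*Theorem 4:* Let $\hat k$ minimize $D^*(\hat g_k)+\mathrm{tr}(GQ^{-1})/t$ over $k\ge k_0$. Then, in probability,
$$\hat k\sim(At/\sigma^2)^{1/6},\qquad \|\hat g_{\hat k}-f\|^2\sim A^{1/3}(\sigma^2/t)^{2/3}.$$
If the penalty is replaced by Akaike's value $\sigma^2(2k+2)/t$, the squared error of the selected machine is $O_p(t^{-4/5})$.

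The proof is in Appendix F. The correction for unfaithfulness, even when known exactly, therefore costs a power of $t$.

Formula (7) supplies the correct penalty in the range (6), and it involves the target only through $A$. By Lemma 3, the statistic $2j^4\{D^*(\hat g_j)-D^*(\hat g_t)\}$ with $j=\lceil t^{1/10}\rceil$ converges to $A$ in probability. Given $\sigma$ and the universal function $\Gamma$, two training errors thus determine the penalty up to a factor $1+o_p(1)$.

## V. Discussion

The expansion in [1] concerns a fixed model, and our results do not contradict it. They locate the width at which it ceases to apply, and show that the criterion's own choice lies beyond that width.

The authors of [1] also stress a second requirement: the fluctuation of order $t^{-1/2}$ in the training error must be common to the models compared. Here the model-dependent part of that fluctuation is $(D-D^*)(g_k)-(D-D^*)(f)$. Its standard deviation is asymptotic to $\sigma\sqrt{A/t}\,k^{-2}$. The NIC penalty divided by this number is asymptotic to $\sqrt{5/3}\,\varepsilon$. In phase (a), the penalty is therefore correct but smaller than the fluctuation. In phase (b), it exceeds the fluctuation but is no longer correct.

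The closest statistical results are the risk bounds for adaptive and free-knot splines of Mammen and van de Geer [9] and Shen *et al.* [10]. The oracle inequalities of [10] carry a factor $1+\delta$ on the approximation error, so they do not resolve the smaller quantities in Theorem 2. Janson *et al.* [11] showed by examples that degrees of freedom can exceed the dimension and need not be monotone in nested models. Watanabe [12] found a $t^{-2/3}$ Bayes learning curve in a particular fixed singular model. Here that exponent arises in regular models, for every target in our class. Naganuma *et al.* [13] study the trace formula for networks near the kernel regime, whereas the present effect comes from the motion of the hidden units.

In the classical account, variance increases with network size [14]. Neal *et al.* [15] and Yang *et al.* [16] observed that it can decrease, and [16] analyzed a linear network with a random first layer. Nonmonotone dependence on width has also been found in high-dimensional quadratic networks [17]. Theorem 3 establishes a variance peak for a network with learned features, at a width far below that needed for interpolation.

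Problem (5) belongs to a family well known in physics. The exponent $4/3$ is the weak-pinning exponent of Fukuyama and Lee [18], and E *et al.* [19] studied related problems rigorously for the forced Burgers equation. The proof of Lemma 2(iii) adapts the idea of Aizenman and Wehr [20]. The map $J$ is an unfolding operator in the sense of [21]. What is new here is the reduction of network learning to this problem, with exact constants, and its statistical consequences.

The scope of the results should be kept in mind. We treat one input, rectified linear units, convex targets, Gaussian noise and global minimizers. The constant $\gamma$ is not evaluated in closed form, and outside (6) we give only upper bounds on the gap. Theorem 4 concerns the exact matrices $G$ and $Q$. We make no claim about their empirical substitutes, which need separate treatment because the unit has no second derivative at its threshold.

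## VI. Conclusion

We have obtained the relation between the training and generalization errors for a growing hierarchy of unfaithful networks. The NIC assigns about $k^2$ effective parameters to $k$ hidden units, and this is correct for $\log t\ll k\ll t^{1/8}$. Beyond that width the noise determines where the units sit, and both the generalization gap and the variance decrease as units are added. Networks of nearly optimal size lie beyond the transition, so the fixed-model formula cannot be used to find them.

## Appendix

We use the inequalities of Bernstein and Dudley, Gaussian concentration, and the Cameron–Martin formula. We also use the Sudakov–Fernique inequality [22, Theorem 2.2.3]: if two Gaussian processes have the same mean function and every increment of the first has variance at most that of the second, then the first has the smaller expected supremum.

### A. Proof of Lemma 1

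*1) One cell.* Introduce the coordinate
$$z=\Phi(x)=A^{-1/5}\int_0^x(qf''^2/720)^{1/5}\in[0,1].$$
The map $\varphi\mapsto\tilde\varphi$, where $\tilde\varphi(z)=\varphi(x)\sqrt{q(x)/\Phi'(x)}$, is an isometry onto $L^2(dz)$.

Let $e$ be the residual of the best approximation of $f$ by an affine function of $x$ on the cell with $z$-ends $a$ and $a+h$. At $z=a+hs$, Taylor's formula gives
$$x=x(a)+hX_1,\qquad f(x)=f(x(a))+f'(x(a))hX_1+h^2X_2,$$
where $X_1,X_2$ are smooth in $(a,h,s)$ and $\partial_sX_1>0$. The weighted projection of $X_2$ on the span of $1$ and $X_1$ is also smooth. Hence
$$\tilde e(a+hs)=\sqrt{60A}\,h^2P(a,h,s)$$
with $P$ smooth, for either sign of $h$. At $h=0$ we have $X_1=s/\Phi'$ and $X_2=f''s^2/(2\Phi'^2)$, which gives $P(a,0,s)=b(s)$.

The squared error on a cell of length $h>0$ is $Ah^5p(a,h)$, where $p=60\int P^2ds$. Strict convexity and compactness give $p\ge c$. Since $p(a,0)=1$ and $p(a+h,-h)=p(a,h)$, we have $p=1+h^2p_1$ with $p_1$ smooth.

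*2) The optimal machine.* For $0=z_0\le\dots\le z_n=1$, put $h_j=z_j-z_{j-1}$ and
$$\mathcal E(z)=\sum_jh_j^5p(z_{j-1},h_j).$$
Then $A\mathcal E$ is the best squared error when jumps at the knots are allowed. Let $z^\circ$ minimize $\mathcal E$. It has no empty cell, since a spare knot would strictly improve some other cell. Also $\max h_j^\circ\le Cn^{-4/5}$.

The derivatives of a summand with respect to its right and left ends are $\pm5h^4+O(h^6)$. Stationarity therefore gives
$$|\log(h^\circ_{j+1}/h_j^\circ)|\le C\{(h_j^\circ)^2+(h_{j+1}^\circ)^2\}.$$
Summing shows that the values $\log h_j^\circ$ differ by at most $C\max h_j^\circ$. Thus $\max h_j^\circ\le2/n$, and then $nh_j^\circ=1+O(1/n)$. In particular $\mathcal E(z^\circ)\sim n^{-4}$.

The same derivatives equal $\pm\tilde e^2/A$ at the ends, where $\tilde e>0$ because $b(0)>0$. Hence the optimal approximation has no jumps.

To check the weight bound, we use the following observation. Let $g$ be continuous and piecewise affine, with all $nh_j$ sufficiently close to $1$ and all $\widetilde{(f-g)}(z_j)/\alpha$ sufficiently close to $b(0)$. Its slopes then differ from the chord slopes of $f$ by a small multiple of $1/n$. Consecutive chord slopes increase by at least $c/n$. So all $c_j$ are positive, and the weight sum in (1) tends to $B_f<B$.

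Thus the approximation just found belongs to $M_k$, and we take it as $g_k$. Let $e^\circ=f-g_k$, and let $\zeta$ be piecewise linear in $z$ with $\zeta(z_j^\circ)=j$. Then
$$\tilde e^\circ=\alpha\,b(\zeta)+\eta,$$
where $\eta$ is continuous, $|\eta|\le Cn^{-3}$ and $|\eta'|\le Cn^{-2}$. For $(j-1)/n<\omega\le j/n$ and $0\le s<1$, define
$$z(\omega,s)=z^\circ_{j-1}+sh_j^\circ,\qquad (J\varphi)(\omega,s)=\sqrt{nh_j^\circ}\;\tilde\varphi(z(\omega,s)).$$
This is an isometry, and (3) follows.

*3) Displaced knots.* Let $g$ be continuous and piecewise affine with knots $z_j$. By inserting inactive knots, we may assume there are exactly $n$ nonempty cells. Suppose that $\sum h_j^5\le Cn^{-4}$, as holds when $K(g)\le n^{-4}$. Put
$$d_j=h_j-h_j^\circ,\qquad H_j=\max(h_j,h_j^\circ),\qquad \bar v=\max_j|z_j-z_j^\circ|,$$
$$R_j=h_j^5-(h_j^\circ)^5-5(h_j^\circ)^4d_j\ge H_j^3d_j^2,\qquad R=\sum R_j .$$
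Then $\sum H_j^5\le Cn^{-4}$ and $\bar v^2\le n\sum d_j^2\le Cn^4R$.

Since $z^\circ$ is stationary, $\mathcal E(z)-\mathcal E(z^\circ)$ is the sum of the second-order Taylor remainders of its summands. The terms $h^5$ contribute $R$. The terms $h^7p_1$ contribute, in absolute value, at most
$$C\sum_j(H_j^5d_j^2+H_j^7\bar v^2)\le Cn^{-8/5}R .$$
Write $f-g=e_z+w$, where $e_z$ is the cellwise best residual and $w$ is cellwise affine. These two functions are orthogonal, so
$$K(g)=AR\,(1+O(n^{-8/5}))+\|w\|^2. \tag{8}$$
This proves that $g_k$ is unique.

Let $\Theta$ be piecewise linear with $\Theta(z_j)=z_j^\circ$, and put $v(z)=n(z-\Theta(z))$. We have
$$\widetilde{g_k-g}=\tilde w+(\tilde e_z-\tilde e^\circ\circ\Theta)+(\eta\circ\Theta-\eta)+\alpha\{b(\zeta\circ\Theta)-b(\zeta)\}.$$
By smoothness of $P$, the second term has squared norm at most $C\sum(H_j^3d_j^2+H_j^5\bar v^2)\le CR$. The third term is $O(n^{-2}\bar v)$.

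In the last term, $\zeta\circ\Theta=\zeta-v+O(\bar v)$ because $\zeta'=n+O(1)$. That term is itself $O(\alpha n\bar v)$, so dropping the factor $\sqrt{nh_j^\circ}$ in $J$ changes it by $O(\alpha\bar v)$. Since $b$ is Lipschitz and periodic, every path $u$ satisfies
$$\|r(g,u)\|^2\le CK(g)+C\alpha^2\iint\mathrm{dist}\big(v(z(\omega,s))-u(\omega),\mathbf Z\big)^2\,d\omega\,ds. \tag{9}$$

*4) Part (i).* If $K(g)>n^{-4}$, then $\|g-g_k\|^2\le CK(g)$, and we take $u=0$.

Otherwise fix an integer $\ell\ge6/\delta$. Group the optimal cells into blocks $I$ of $\ell_I\in[\ell,2\ell]$ consecutive cells. Let $\theta_{jI}$ be the fraction of the $j$th cell of $g$ that lies in $I$. The total variation of $v$ on $I$ is $\Delta_I=\sum_j\theta_{jI}\,n|d_j|$.

With $y=d_j/h_j^\circ\ge-1$, we have
$$R_j=(h_j^\circ)^3d_j^2\,(10+10y+5y^2+y^3),\qquad 10+10y+5y^2+y^3\ge\frac{10}{1+2|y|}.$$
Using $h_j^\circ\le h_j+|d_j|$, we obtain
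$$(nd_j)^2\le(1+C/n)\,\frac{n^5R_j}{10}\,(nh_j+3n|d_j|).$$
The Cauchy–Schwarz inequality gives
$$\Delta_I^2\le(1+C/n)\frac{n^5}{10}\Big(\sum_j\theta_{jI}R_j\Big)(\ell_I+3\Delta_I).$$
Since $y^2/(\ell_I+3y)$ increases for $y\ge0$, it follows that
$$\sum_I\frac{\min(\Delta_I,1)^2}{\ell_I+3}\le(1+C/n)\frac{n^5R}{10}. \tag{10}$$

Let $u(0)=0$, and let $u$ be linear on the $\omega$-interval of length $\ell_I/n$ corresponding to each block. Take its increment there to be the increment of $v$ over $I$, reduced modulo one to $[-\frac12,\frac12]$. Then $u(1)\in\mathbf Z$, and (8) and (10) give
$$\beta\|u'\|^2\le(1+3/\ell)(1+C/n)K(g)\le(1+\delta)K(g).$$
On the block $I$, the distance in (9) is at most $2\min(\Delta_I,1)$. Hence $\|r\|^2\le C\ell^2K(g)$. If $u(1)\ne0$, then some $\Delta_I\ge\frac12$, and (10) gives $K(g)\ge c\beta n/\ell$.

*5) Part (ii).* For small $\kappa$, define the knots by
$$z_j-\frac{u(\omega_j)}n=z_j^\circ,\qquad \omega_j=\frac{\zeta(z_j)}n.$$
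The left side, as a function of $z_j$, has slope $1+O(\kappa)$ and fixes $0$ and $1$. So the knots exist, and both $nh_j$ and $n(\omega_j-\omega_{j-1})$ equal $1+O(\kappa)$. From $nd_j=u(\omega_j)-u(\omega_{j-1})$ we get
$$AR\le(1+C\kappa)\beta\|u'\|^2,\quad d_j=O(\rho n^{-2}),\quad d_{j+1}-d_j=O(\kappa\rho n^{-2}),\quad \bar v\le\rho/n .$$

Since $\partial_aP=O(h)$, moving from $z^\circ$ to $z$ changes each end value of $h^2P$ on cell $j$ by
$$2b(0)n^{-1}d_j(1+O(\kappa))+O(n^{-3}\bar v).$$
There were no jumps at $z^\circ$, so the jumps of $e_z$ are $O(\kappa\rho n^{-3})$. A cellwise affine $w$ of that size removes them.

By the observation in step 2, the resulting $g$ lies in $M_k$. By (8), $K(g)\le\beta(\|u'\|^2+C\kappa\rho^2)$. Finally $|v(z(\omega,s))-u(\omega)|\le C\rho/n$, so (9) gives $\|r\|^2\le C\beta\rho^2$. □

### B. Proof of Lemma 2

*1) Small noise.* We have $\|\phi_u-\phi_v\|\le\|u-v\|_{L^2}$. By Dudley's theorem, $W(\phi_u)$ has a version that is continuous in the uniform norm on bounded sets of $H^1$. Let $W_1$ be white noise on $[0,1]$. The Sudakov–Fernique inequality gives
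$$\Gamma(\varepsilon)\le E\sup_{u\in H^1_0}\{\varepsilon W_1(u)-\tfrac12\|u'\|^2\}=\frac{\varepsilon^2}2\sum_{i\ge1}\frac1{(\pi i)^2}=\frac{\varepsilon^2}{12}.$$

Conversely, $(\phi_{\varepsilon u}-\phi_0)/\varepsilon\to-b'(s)u(\omega)$ in $\mathcal H$, and $u\mapsto b'u$ is an isometry from $L^2[0,1]$. Restrict (5) to $\varepsilon\,\mathcal U$, where $\mathcal U$ is a finite set of smooth compactly supported paths. Letting $\varepsilon\to0$ and then enlarging $\mathcal U$ gives $\Gamma(\varepsilon)/\varepsilon^2\to1/12$. Convexity is clear, and positivity follows from it.

*2) Large noise.* For paths on $[0,L]$, with white noise on $[0,L]\times\mathbf R/\mathbf Z$, consider the functional
$$W(\phi_u)-\tfrac12\int_0^Lu'^2 .$$
Let $\Pi(L)$ be its expected supremum over paths vanishing at both ends. Let $S_L$ be its supremum over all paths. Rescaling the interval gives
$$\Gamma(L^{3/2})=L\,\Pi(L).$$

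In $S_1$ we may assume $u(0)\in[0,1]$, so comparison with $W_1$ shows that $ES_1<\infty$. Concatenating paths shows that $\Pi$ is superadditive. Cutting them shows that $\Pi(L)\le L\,ES_1$ for integer $L$. Hence $\Pi(L)/L$ converges to its supremum $\gamma\in(0,\infty)$.

*3) Differentiability.* The supremum in (5) is almost surely finite for every $\varepsilon$. Finiteness at larger noise levels confines near-maximizers, locally uniformly in $\varepsilon$, to a ball of $H_0^1$. This ball is compact in the uniform norm, so maximizers exist.

For fixed $V\in\mathcal H$, the supremum with $W$ replaced by $W+aV$ is convex in $a$. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $a=0$. All maximizers then have the same value of $\langle V,\phi_u\rangle$. Taking $V$ in a countable dense set shows that the maximizer is almost surely unique.

The supremum is therefore almost surely differentiable at any given $\varepsilon>0$. Its expectation is differentiable and convex, hence continuously differentiable. This completes (i).

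*4) Part (ii).* A path ending at $j\in\mathbf Z$ has the form $u+j\omega$ with $u\in H_0^1$, and its squared derivative norm is $\|u'\|^2+j^2$. Put
$$Y_j=\sup_{u\in H_0^1}\{\varepsilon W(\phi_{u+j\omega})-\tfrac12\|u'\|^2\}.$$
The shear $s\mapsto s-j\omega$ preserves white noise, so $EY_j=\Gamma(\varepsilon)$. Gaussian concentration gives $E|Y_j-Y_0|^3\le C\varepsilon^3$. For $y\ge0$, therefore,
$$\Gamma_T-\Gamma\le y+\sum_{j\ne0}E\big(Y_j-Y_0-y-T-\tfrac12j^2\big)_+\le y+C\varepsilon^3(y+T)^{-3/2}.$$
Take $y=0$ and $y=\varepsilon^{6/5}$.

*5) Part (iii).* Let $\Pi_0(L)$ be the analogue of $\Pi(L)$ for paths with integer end values. It is superadditive, and (ii) with $T=0$ shows that $\Pi_0(L)/L\to\gamma$. Hence $\Pi_0(L)\le\gamma L$.

Any path can be extended to integer end values by adding a unit interval at each end, with slope at most $\frac12$ in absolute value. Each extension loses at most $\frac14$ plus a copy of $S_1$. Thus $ES_L\le\gamma L+C$.

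The variable $S_L$ is invariant under rotation of the coordinate $s$. For any $U\in L^2([0,L]\times\mathbf R/\mathbf Z)$, we may therefore replace $U$ by its average over $s$ in $E[S_LW(U)]$. That average is orthogonal to every $\phi_u$, because $\int b=0$. Hence $E[S_LW(U)]=0$.

Let $S_L^U$ be the supremum with $W+U$ in place of $W$. The Cameron–Martin formula now gives
$$ES_L^U-ES_L=E\Big[(S_L-ES_L)\big(e^{W(U)-\|U\|^2/2}-1-W(U)\big)\Big].$$
The first factor has second moment at most $L$, and the second has second moment $e^{\|U\|^2}-1-\|U\|^2$. So the difference is at most $\sqrt L\|U\|^2$ when $\|U\|\le1$. For $\|U\|>1$, the same bound follows from $|\langle U,\phi_u\rangle|\le\sqrt L\|U\|$.

Rescale the problem in (iii) to $[0,\Lambda]$, where $\Lambda=\varepsilon^{2/3}$. Its value becomes $\Lambda\,ES_\Lambda^U$ with $\|U\|^2\le\vartheta^2\Lambda$. Cut $[0,\Lambda]$ into equal intervals of length $L\in[\vartheta^{-4/3},2\vartheta^{-4/3}]$ and maximize separately on each. The value is then at most
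$$\Lambda^2\big(\gamma+C/L+\vartheta^2\sqrt L\big)\le(\gamma+C\vartheta^{4/3})\varepsilon^{4/3}.\qquad□$$

### C. Proof of Theorem 1

Near the optimum, $D$ is smooth in the parameters and the map from parameters to $L^2(q)$ is differentiable. Put $G_0=\int\nabla g\nabla g^Tq\,dx$. This matrix is positive definite because the knots are distinct and $c_j\ne0$. By (4), $Q$ is positive definite too. Furthermore,
$$G=\int\{\sigma^2+(f-g_k)^2\}\nabla g\nabla g^Tq\,dx$$
lies between $\sigma^2G_0$ and $(\sigma^2+Cn^{-4})G_0$.

It suffices to study the eigenvalues $\nu_1\ge\dots\ge\nu_{2n}$ of $G_0Q^{-1}$. Their square roots are the semiaxes of the ellipsoid
$$\mathcal B=\{J(\dot\theta^T\nabla g):\dot\theta^TQ\dot\theta\le1\}.$$
Compare it with
$$\mathcal B_0=\{\sqrt6\,n\,b'(s)u(\omega):u\in H_0^1,\ \|u'\|\le1\},$$
whose semiaxes are $\sqrt6\,n/(\pi i)$. Recall that the $i$th semiaxis of an ellipsoid is the least radius of a neighborhood of an $(i-1)$-dimensional subspace that contains it.

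Apply Lemma 1(i) to the parameter displacement $a\dot\theta$, divide by $a$, and let $a\to0$. We find that $\mathcal B$ lies within distance $C_\delta$ of $\sqrt{1+\delta}\,\mathcal B_0$. Hence
$$\sqrt{\nu_i}\le\sqrt{1+\delta}\,\frac{\sqrt6\,n}{\pi i}+C_\delta,\qquad \Big(\sum_i\nu_i\Big)^{1/2}\le\sqrt{1+\delta}\,n+C_\delta\sqrt{2n}.$$

Conversely, fix $i$, and let $u$ be a combination of $\sin\pi\omega,\dots,\sin i\pi\omega$ with $\|u'\|\le1$. For large $n$, Lemma 1(ii) applies to $au$ with $\rho=a\sqrt{2i}$ for all small $a$. The resulting parameter displacement is $O(a)$, by uniqueness of the optimum and positivity of $Q$.

Dividing by $a\sqrt\beta$ and taking a subsequential limit shows that $\sqrt6\,n\,b'u$ lies within $C\sqrt i$ of $\sqrt{1+2i\delta}\,\mathcal B$. As $\delta$ is arbitrary, $\nu_i\sim6n^2/(\pi i)^2$. Together with the upper bound and $\sum6/(\pi i)^2=1$, this gives $\sum\nu_i\sim n^2$. □

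### D. Proof of Theorem 2

For $\lambda\in[\frac12,2]$, define
$$Z(g)=(D-D^*)(g)-(D-D^*)(g_k),\qquad F(\lambda)=E\sup_{g\in M_k}\{\lambda Z(g)-\tfrac12K(g)\}.$$
The machine $\hat g_k$ attains the supremum at $\lambda=1$. Thus
$$EZ(\hat g_k)=\frac{\sigma^2m^*}t,\qquad F(1)=D(g_k)-ED^*(\hat g_k),$$
$$F(\lambda)\ge F(1)+(\lambda-1)EZ(\hat g_k). \tag{11}$$

Put $\Omega=\beta\min(\varepsilon^2,\varepsilon^{4/3})$ and $\Xi=n\log t/t$. We have $\Omega\asymp(n/t)\min\{n,(t/n^5)^{1/3}\}$. So (6) implies $\Xi=o(\Omega)$ and $\varepsilon^{2/3}=o(n)$.

It is enough to consider subsequences along which $\varepsilon\to\varepsilon_0\in[0,\infty]$. By Lemma 2(i), $\beta\Gamma(\varepsilon)\asymp\Omega$ and $\Gamma(\lambda\varepsilon)/\Gamma(\varepsilon)\to\psi(\lambda)$. Here $\psi(\lambda)$ is $\lambda^2$, $\Gamma(\lambda\varepsilon_0)/\Gamma(\varepsilon_0)$ or $\lambda^{4/3}$, according as $\varepsilon_0$ is zero, positive and finite, or infinite. We shall prove
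$$\frac{F(\lambda)}{\beta\Gamma(\varepsilon)}\to\psi(\lambda). \tag{12}$$

*1) Reduction to white noise.* Write $Z=Z_1+Z_2$, where
$$Z_1(g)=\frac\sigma t\sum_i\xi_i(g-g_k)(x_i)$$
and $Z_2$ is the expectation minus the sample mean of $\frac12(g-g_k)(g+g_k-2f)$.

The last function is bounded and has variance at most $CK(g)$. If $K>n^{-4}$, this follows from $\|g-g_k\|^2\le CK$. If $K\le n^{-4}$, then $g+g_k-2f$ has a bounded Lipschitz constant and norm $O(n^{-2})$. It is therefore uniformly $O(n^{-4/3})$, and (4) gives the claim.

Let $\mathcal N\subset M_k$ be nonrandom with $\log|\mathcal N|=O(n\log t)$. Bernstein's inequality and a union bound give
$$E\max_{\mathcal N}\{2|Z_2|-\delta K\}\le C_\delta\Xi. \tag{13}$$
They also show that, with probability at least $1-1/t$, all $g,g'\in\mathcal N$ satisfy
$$\Big|\frac1t\sum_i(g-g')^2(x_i)-\|g-g'\|^2\Big|\le\delta\|g-g'\|^2+C_\delta\Xi .$$

Given the inputs, $Z_1$ is Gaussian. Compare it with
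$$Z_0(g)=\sigma t^{-1/2}W(J(g_k-g)).$$
The additive error in the increments is absorbed by adding independent normal variables of variance $C_\delta\Xi/t$. Their maximum over $\mathcal N$ has expectation at most $C_\delta\Xi$, and the exceptional inputs contribute $O(1/t)$. For any uniformly bounded nonrandom function $a(g)$, the Sudakov–Fernique inequality yields
$$E\max_{\mathcal N}\{\lambda\sqrt{1-\delta}\,Z_0+a\}-C_\delta\Xi\le E\max_{\mathcal N}\{\lambda Z_1+a\}\le E\max_{\mathcal N}\{\lambda\sqrt{1+\delta}\,Z_0+a\}+C_\delta\Xi. \tag{14}$$
For any path $u$, we have
$$Z_0(g)=\beta\varepsilon W(\phi_u-\phi_0)+\sigma t^{-1/2}W(r(g,u)). \tag{15}$$

*2) Upper bound.* Let $\mathcal N$ be a $1/t$-net of $M_k$ in the uniform norm, obtained by rounding the parameters. Restriction to $\mathcal N$ changes $F$ by $O(1/t)$. Assign to each $g$ the path of Lemma 1(i). Since $\|r\|^2\le C_\delta K$, the Gaussian exponential moment bound gives
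$$E\max_{\mathcal N}\{4\sigma t^{-1/2}|W(r)|-\delta K\}\le C_\delta\Xi .$$

After using this and (13), a penalty $(\frac12-2\delta)K$ remains. For small $\delta$, Lemma 1(i) bounds it below by
$$\frac{1-6\delta}{1+\delta}\cdot\frac\beta2\|u'\|^2+\beta T\,\mathbf 1\{u(1)\ne0\},\qquad T=\frac{\delta n}{C_\delta}.$$
Equations (14) and (15) therefore give
$$F(\lambda)\le\beta\,\Gamma_T\big((1+C\delta)\lambda\varepsilon\big)+C_\delta\Xi .$$
Since $T\to\infty$, Lemma 2(ii) lets us replace $\Gamma_T$ by $\Gamma$ at a cost $o(\Omega)$. Letting $t\to\infty$ and then $\delta\to0$ proves the upper bound in (12).

*3) Lower bound.* Put $\varepsilon'=\lambda\sqrt{1-\delta}\,\varepsilon$. We choose a finite family of smooth paths on which the expected maximum in (5), at noise level $\varepsilon'$, is eventually at least $(1-\delta)\Gamma(\varepsilon')$.

- If $0<\varepsilon_0<\infty$, a fixed family suffices by density.
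- If $\varepsilon_0=0$, use $\varepsilon'\mathcal U$ as in Appendix B.
- If $\varepsilon_0=\infty$, choose $\varepsilon_1$ and a finite family $\mathcal U$ of compactly supported paths whose value at $\varepsilon_1$ exceeds $(1-\delta/2)\gamma\varepsilon_1^{4/3}$. Divide $[0,1]$ into $N=\lfloor(\varepsilon'/\varepsilon_1)^{2/3}\rfloor$ equal intervals, and allow any member of $\mathcal U$, with its argument rescaled, on each. By scaling, the value is $N^2$ times that of $\mathcal U$ at noise level $\varepsilon'N^{-3/2}$, which tends to $\varepsilon_1$.

In every case the family has logarithmic size $O(n)$. Its paths satisfy $\sup|u'|\le\rho$ and $\sup|u''|=o(n\rho)$, for some $\rho=o(n)$ with $\beta\rho^2=O(\Omega)$. Lemma 1(ii) supplies networks with
$$K\le\beta\|u'\|^2+o(\Omega),\qquad \|r\|^2=O(\Omega).$$

Take these networks as $\mathcal N$. The last term of (15) has expected maximum modulus $O(\sqrt{\Omega n/t})=o(\Omega)$. Since $K=O(\Omega)$ on $\mathcal N$, (13) with an arbitrarily small constant shows that $E\max|Z_2|=o(\Omega)$. Then (14) gives
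$$F(\lambda)\ge(1-\delta)\beta\Gamma(\varepsilon')-o(\Omega),$$
which completes (12).

*4) Differentiation.* Apply (11) on both sides of $\lambda=1$, and use (12) and the differentiability of $\psi$. We obtain
$$\frac{EZ(\hat g_k)}{\beta\Gamma(\varepsilon)}\to\psi'(1).$$
Convexity of $\Gamma$ likewise gives $\varepsilon\Gamma'(\varepsilon)/\Gamma(\varepsilon)\to\psi'(1)\ge1$. Hence $\sigma^2m^*/t\sim\beta\varepsilon\Gamma'(\varepsilon)$, which is (7).

Finally, $ED(\hat g_k)-D(g_k)=EZ(\hat g_k)-F(1)$. Statements (a) and (b) follow from $\psi'(1)=2$ and $\psi'(1)=4/3$, respectively. □

### E. Proof of Theorem 3

Appendix D gives $EK(\hat g_k)=O(\Omega)=o(n^{-4})$. Hence $E\|\hat g_k-f\|^2\sim Ak^{-4}$, and this quantity is the sum of the squared bias and the variance.

In phase (a), (4) bounds the variance by
$$E\|\hat g_k-g_k\|^2\le Cn^2EK(\hat g_k)=O(k^4/t)=o(k^{-4}).$$

In phase (b), it remains to show that $\|f-\bar g_k\|=o(\alpha)$. Choose a nonrandom unit vector $\chi$ with $\langle\chi,f-\bar g_k\rangle=\|f-\bar g_k\|$. Put $V=J\chi$ and $\mu=\Omega/\alpha$. For fixed $\vartheta\in(0,\frac12)$, let
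$$F_\vartheta=E\sup_{g\in M_k}\{Z(g)-\tfrac12K(g)+\vartheta\mu\langle\chi,f-g\rangle\}.$$
Evaluating at $\hat g_k$ gives
$$F_\vartheta\ge F(1)+\vartheta\mu\|f-\bar g_k\|. \tag{16}$$

By (3) and Lemma 1(i),
$$\mu\langle\chi,f-g\rangle\le\Omega\langle V,\phi_u\rangle+\delta K(g)+C_\delta\mu^2+C\mu n^{-3}.$$
The last two terms are $o(\Omega)$, since $\mu^2=\Omega\,\varepsilon^{4/3}/(6n^2)$ and $\mu n^{-3}=O(\Omega/n)$.

Repeat step 2 of Appendix D with this additional nonrandom term, enlarging the set of paths to $H^1$. The result is $\beta$ times the expression in Lemma 2(iii), with $\beta,\varepsilon,\vartheta$ changed by factors $1+O(\delta)$, plus $o(\Omega)$. Hence
$$\limsup F_\vartheta/\Omega\le\gamma+C\vartheta^{4/3}.$$
Since $F(1)/\Omega\to\gamma$, (16) yields $\limsup\|f-\bar g_k\|/\alpha\le C\vartheta^{1/3}$. Let $\vartheta\to0$. □

### F. Proofs of Lemma 3 and Theorem 4

Every network (1) is a difference of two convex functions with uniformly bounded values and slopes. Such functions on an interval have $\eta$-nets in the uniform norm of logarithmic size $O(\eta^{-1/2})$ [23].

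The process $(D-D^*)(g)-(D-D^*)(f)$ has sub-Gaussian increments of scale $Ct^{-1/2}\sup|g-g'|$. Take a net with $\eta=t^{-2/5}$. By chaining, replacing each network by a nearest net point costs, in expectation, at most
$$Ct^{-1/2}\int_0^\eta y^{-1/4}dy=O(t^{-4/5}).$$
At a net point $g$, the summands have variance at most $C\|g-f\|^2$. Bernstein's inequality and a union bound over $\exp(Ct^{1/5})$ points prove Lemma 3.

For Theorem 4, Lemma 3 gives, simultaneously for all $k$,
$$(\tfrac12-\delta)\|\hat g_k-f\|^2-\Upsilon_\delta\le D^*(\hat g_k)-D^*(f)\le(\tfrac12+\delta)\|g_k-f\|^2+\Upsilon_\delta. \tag{17}$$
Also $\|\hat g_k-f\|\ge\|g_k-f\|>0$, so bounded values of $k$ are selected with vanishing probability.

For large $k$, Lemma 1 and Theorem 1 show that the criterion minus $D^*(f)$ equals
$$(1+O(\delta))\Big(\frac A{2k^4}+\frac{\sigma^2k^2}t\Big)+O(\Upsilon_\delta).$$
The expression in parentheses has its unique minimum at $k=(At/\sigma^2)^{1/6}$. The minimum is of order $t^{-2/3}$, which dominates $\Upsilon_\delta$ in probability. Since $\delta$ is arbitrary, the formula for $\hat k$ follows, and (17) gives the formula for the error.

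With Akaike's penalty, compare the selected model with $k=\lceil t^{1/5}\rceil$ in (17). This gives squared error $O_p(t^{-4/5})$. □
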